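# A short convergence proof for the indefinitely preconditioned conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lukšan and Vlček studied the conjugate gradient method for the indefinite systems of an interior-point method, with a preconditioner that replaces the leading block by a positive definite matrix. They assume exact arithmetic, linearly independent equality constraints, a positive definite reduced Hessian and an initial residual that vanishes in the constraint rows. Their main theorem states that the primal part of the solution is then found in finitely many steps, without breakdown and at the usual linear rate. We derive the full theorem in a few lines from the classical positive definite case, by applying one linear map to every vector of the algorithm. No formula for the inverse preconditioner, oblique decomposition or enlarged system is needed. The same map gives their theorems on the eigenvalues and on the dimension of the Krylov subspace.

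**Keywords**

Saddle-point systems, constraint preconditioners, conjugate gradient method, interior-point methods

## 1 Introduction

This note deals with the linear system

$$K\bar d=\begin{bmatrix}\hat G&\hat A_I&A_E\\ \hat A_I^T&-\hat M_I&0\\ A_E^T&0&0\end{bmatrix}\begin{bmatrix}d\\ \hat d_I\\ d_E\end{bmatrix}=\bar b, \tag{1.1}$$

where $\hat G\in R^{n\times n}$ is symmetric, $\hat M_I\in R^{\hat m_I\times\hat m_I}$ is symmetric positive definite and $A_E\in R^{n\times m_E}$ has full column rank. Either of $\hat m_I$ and $m_E$ may be zero. Such a system defines the Newton step of an interior-point method with $\hat m_I$ active inequalities and $m_E$ equalities. Lukšan and Vlček [15] (see [13] for the journal version) solve it by conjugate gradients with the preconditioner

$$C=\begin{bmatrix}\hat D&\hat A_I&A_E\\ \hat A_I^T&-\hat M_I&0\\ A_E^T&0&0\end{bmatrix}, \tag{1.2}$$

where $\hat D$ is symmetric positive definite. They take $\hat D$ and $\hat M_I$ diagonal, which we do not require.

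Let the columns of $Z_E$ be an orthonormal basis of the null space of $A_E^T$, and put

$$\tilde G=\hat G+\hat A_I\hat M_I^{-1}\hat A_I^T,\qquad \tilde D=\hat D+\hat A_I\hat M_I^{-1}\hat A_I^T,$$

$$G_Z=Z_E^T\tilde GZ_E,\qquad D_Z=Z_E^T\tilde DZ_E.$$

The matrices $\tilde D$ and $D_Z$ are positive definite. The main result of [15], its Theorem 3, concerns the case where the reduced Hessian $G_Z$ is also positive definite and the starting vector satisfies the last two block rows of (1.1). It says that the part $d$ then converges as it would for a definite system, although $K$ and $C$ are indefinite.

The task is to connect the iteration for $K$, $C$ with the iteration for $G_Z$, $D_Z$. The case $\hat m_I=0$ is treated in [8], [9], [14], [16] and recently in [7]. For $m_E=0$, Chiu and Zhang [1] give a brief proof by substitution, which relies on the first block of an iterate determining the rest. The proof in [15] covers both kinds of constraints by computing $C^{-1}$ explicitly. Another general route, due to Dollar et al. [4] and di Serafino and Orban [2], adds unknowns to return to the case $\hat m_I=0$. Forsgren, Gill and Griffin [6] work with a doubly augmented system. Related spectral results are in [3] and [11].

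Our contribution is a shorter form of this connection. The reduced pair $G_Z$, $D_Z$ comes from [14] and [15], as does the fact that the constraint residuals stay zero. Confining the iteration to a subspace is also the "benign subspace" idea of domain decomposition, see [12]. What we add is the observation that the vectors of the large iteration never have to be expressed through those of the small one. It is enough to multiply their defining equations by $[Z_E^T,0,0]$.

Section 2 begins with the one lemma we need. Theorems 1–3 then contain the theorems with the same numbers in [15]. The proof of Theorem 3 is independent of Theorems 1 and 2. Section 3 compares it with the earlier proofs. Exact arithmetic is assumed throughout.

## 2 Reduction of the indefinite system

Every barred vector is partitioned as in (1.1), so that $\bar v=(v,\hat v_I,v_E)$. Define

$$L\bar v=Z_E^Tv,\qquad \mathcal V=\{\bar v:\ \hat A_I^Tv=\hat M_I\hat v_I,\ A_E^Tv=0\},\qquad \mathcal R=\{\bar w:\ \hat w_I=0,\ w_E=0\}.$$

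The equations defining $\mathcal V$ are the two block rows common to $K$ and $C$. Hence

$$K\bar v\in\mathcal R\iff\bar v\in\mathcal V\iff C\bar v\in\mathcal R. \tag{2.1}$$

**Lemma 1.** *If $\bar v\in\mathcal V$ and $\bar w\in\mathcal R$, then $v=Z_EL\bar v$ and*

$$LK\bar v=G_ZL\bar v,\qquad LC\bar v=D_ZL\bar v,\qquad \bar v^T\bar w=(L\bar v)^TL\bar w. \tag{2.2}$$

**Proof.** Since $A_E^Tv=0$, we have $v=Z_EZ_E^Tv=Z_EL\bar v$, so $\bar v^T\bar w=v^Tw=(L\bar v)^TL\bar w$. Since $\hat v_I=\hat M_I^{-1}\hat A_I^Tv$, the first blocks of $K\bar v$ and $C\bar v$ are $\tilde Gv+A_Ev_E$ and $\tilde Dv+A_Ev_E$. Multiply them by $Z_E^T$ and use $Z_E^TA_E=0$. □

It follows that $C$ is nonsingular. Indeed, $C\bar v=0$ gives $\bar v\in\mathcal V$ and $D_ZL\bar v=0$, and then in turn $v=0$, $\hat v_I=0$, $A_Ev_E=0$ and $v_E=0$. In the same way, $K$ is nonsingular whenever $G_Z$ is.

### 2.1 Eigenvalues and Krylov subspaces

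Let $\chi$ be the characteristic polynomial of $G_ZD_Z^{-1}$. Its degree is $n-m_E$.

**Theorem 1.** *The characteristic polynomial of $KC^{-1}$ is $(\lambda-1)^{\hat m_I+2m_E}\chi(\lambda)$. If $\hat G-\hat D$ is nonsingular, the null space of $KC^{-1}-I$ has dimension $\hat m_I+m_E$. If $G_Z$ is positive definite, all eigenvalues of $KC^{-1}$ are positive.*

**Proof.** We use the matrices $T=C^{-1}K$ and $T_Z=D_Z^{-1}G_Z$, which are similar to $KC^{-1}$ and $G_ZD_Z^{-1}$. By (2.1), $\dim\mathcal V=\dim\mathcal R=n$. The kernel of $L$ in $\mathcal V$ is $\mathcal N=\{(0,0,v_E)\}$, so $L$ identifies $\mathcal V/\mathcal N$ with $R^{n-m_E}$. The equality

$$C(T-I)\bar v=((\hat G-\hat D)v,\,0,\,0) \tag{2.3}$$

shows that $T-I$ maps the whole space into $\mathcal V$ and vanishes on $\mathcal N$. For $\bar v\in\mathcal V$ we thus have $T\bar v\in\mathcal V$, and applying $L$ to $CT\bar v=K\bar v$ gives

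$$LT\bar v=T_ZL\bar v. \tag{2.4}$$

In a basis adapted to $\mathcal N\subset\mathcal V$, the matrix $T$ is therefore block triangular with diagonal blocks $I_{m_E}$, $T_Z$ and $I_{\hat m_I+m_E}$. This proves the first assertion. If $\hat G-\hat D$ is nonsingular, (2.3) shows that $T\bar v=\bar v$ exactly when $v=0$, which proves the second. The third holds because $T_Z$ is similar to $D_Z^{-1/2}G_ZD_Z^{-1/2}$. □

**Theorem 2.** *For every $\bar r$, the vectors $(KC^{-1})^k\bar r$, $k\ge0$, span a subspace of dimension at most $\min(n+1,\,n-m_E+2)$.*

**Proof.** We know that $T-I$ maps the whole space into $\mathcal V$ and vanishes on $\mathcal N$. By (2.4) and the Cayley–Hamilton theorem, $\chi(T)$ maps $\mathcal V$ into $\mathcal N$. Hence $(T-I)\chi(T)(T-I)=0$, so a polynomial of degree $n-m_E+2$ annihilates $KC^{-1}$. This settles the case $m_E\ge1$. If $m_E=0$, then $\mathcal N=\{0\}$, the left factor can be omitted and the degree is $n+1$. □

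Unlike its counterpart in [15], Theorem 2 does not assume that $\hat G-\hat D$ is nonsingular.

### 2.2 Conjugate gradient iterations

We consider the algorithm of [15] with zero tolerance. A positive tolerance only truncates the same sequence of iterates.

**Algorithm PCG**

Given $\bar d$, set $\bar r:=\bar b-K\bar d$, $\ \bar p:=0$, $\ \beta:=0$.

**while** $\bar r\ne0$ **do**

$$\begin{array}{lll}
\text{solve } C\bar t=\bar r,\quad&\gamma:=\bar r^T\bar t,&\bar p:=\bar t+\beta\gamma\,\bar p,\\
\bar q:=K\bar p,&\alpha:=\gamma/\bar p^T\bar q,\quad&\\
\bar d:=\bar d+\alpha\bar p,&\bar r:=\bar r-\alpha\bar q,&\beta:=1/\gamma
\end{array}$$

**end while.**

A breakdown is a division by zero. Like the proof in [15], ours uses the classical theorem for definite matrices, see [10] and [17, Sections 6.7, 6.11 and 9.2].

**Proposition 1.** *Apply Algorithm PCG to a system $Hx=Hx^*$ with preconditioner $B$, where $H$ and $B$ are symmetric positive definite of order $\nu$. Both denominators are positive in every iteration that starts with $x\ne x^*$, and $x^*$ is reached in at most $\nu$ iterations. In the norm $\|x\|_H=(x^THx)^{1/2}$, the iterates satisfy*

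$$\|x^{(k)}-x^*\|_H\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\|x^{(0)}-x^*\|_H,$$

*where $\kappa$ is the ratio of the largest to the smallest eigenvalue of $HB^{-1}$.*

We can now prove the main theorem.

**Theorem 3.** *Let $G_Z$ be positive definite and let $\bar d^*$ be the solution of (1.1). Apply Algorithm PCG with preconditioner (1.2), starting from a vector whose residual has $\hat r_I=0$ and $r_E=0$. Then:*

*(a) The equality $d=d^*$ is reached in at most $n-m_E$ iterations.*

*(b) No breakdown occurs before that.*

*(c) The iterates converge R-linearly:*

$$\|d^{(k)}-d^*\|\le2\sqrt{\kappa_G}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\|d^{(0)}-d^*\|,$$

*where $\kappa$ and $\kappa_G$ are the ratios of the largest to the smallest eigenvalue of $G_ZD_Z^{-1}$ and of $G_Z$, respectively (both are taken as $1$ if $n=m_E$).*

*(d) When $d=d^*$, we also have $\hat d_I=\hat d_I^*$ and*

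$$d_E^*=d_E+(A_E^T\tilde D^{-1}A_E)^{-1}A_E^T\tilde D^{-1}r.$$

**Proof.** Put $\bar e=\bar d^*-\bar d$, so that $\bar r=K\bar e$ after every iteration. Initially $\bar r\in\mathcal R$. Since $\bar p$ is a combination of the vectors $\bar t$ computed so far, (2.1) gives in each iteration

$$\bar r\in\mathcal R\ \Rightarrow\ \bar t\in\mathcal V\ \Rightarrow\ \bar p\in\mathcal V\ \Rightarrow\ \bar q\in\mathcal R\ \Rightarrow\ \bar r-\alpha\bar q\in\mathcal R.$$

Thus $\bar r,\bar q\in\mathcal R$ and $\bar e,\bar t,\bar p\in\mathcal V$ throughout, and Lemma 1 yields

$$L\bar r=G_ZL\bar e,\qquad D_ZL\bar t=L\bar r,\qquad L\bar q=G_ZL\bar p,$$

$$\bar r^T\bar t=(L\bar r)^TL\bar t,\qquad \bar p^T\bar q=(L\bar p)^TL\bar q.$$

All other vector operations of the algorithm are linear combinations, which $L$ preserves. So $L$ turns our run into a run of Algorithm PCG for $G_Zx=G_ZL\bar d^*$ with preconditioner $D_Z$, with iterates $x=L\bar d$ and the same scalars. Moreover, $e=Z_EL\bar e$, so the error of $x$ has Euclidean norm $\|d-d^*\|$. In particular, $L\bar r\neq0$ and the loop continues as long as $d\ne d^*$. Proposition 1 now gives (a), (b) and (c). The factor $\sqrt{\kappa_G}$ comes from passing to the Euclidean norm.

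If $e=0$, then $\bar e\in\mathcal V$ gives $\hat e_I=0$, and the first block of $\bar r=K\bar e$ reads $r=A_Ee_E$. Multiplying by the left inverse $(A_E^T\tilde D^{-1}A_E)^{-1}A_E^T\tilde D^{-1}$ of $A_E$ proves (d). □

A suitable starting vector is $\bar d=C^{-1}\bar b$, since its residual $(C-K)\bar d$ lies in $\mathcal R$. The correction in (d) also needs only one solve with $C$. Indeed, $e=0$ implies $C\bar e=K\bar e=\bar r$, so $\bar d^*=\bar d+C^{-1}\bar r$.

### 2.3 Linearly dependent equality constraints

The proof in [15] uses $(A_E^T\tilde D^{-1}A_E)^{-1}$ throughout. Our proof of (a)–(c) uses only the equation $C\bar t=\bar r$, so it applies even when $C$ is singular.

**Corollary 1.** *Let $A_E$ have arbitrary rank, suppose that (1.1) has a solution $\bar d^*$, and keep the other assumptions of Theorem 3. Then $C\bar t=\bar r$ is solvable in every iteration. Whichever solutions $\bar t$ are chosen, (a)–(c) hold with $\operatorname{rank}A_E$ in place of $m_E$.*

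**Proof.** Neither (2.1) nor Lemma 1 uses the rank of $A_E$. They show, as before, that $C\bar v=0$ implies $v=0$. Hence $\mathcal R$ is orthogonal to the null space of the symmetric matrix $C$ and lies in its range. The proof of (a)–(c) now applies unchanged. □

### 2.4 Preconditioners with an exact first block row

The same argument handles the second family of preconditioners in [15], for which see also [5]. Put $\hat A=[\hat A_I,A_E]$, $\hat M=\operatorname{diag}(\hat M_I,0)$ and $\hat v=(\hat v_I,v_E)$. For a symmetric matrix $\hat N$, let

$$C=\begin{bmatrix}\hat G&\hat A\\ \hat A^T&-\hat N\end{bmatrix}. \tag{2.5}$$

**Theorem 4.** *Let $\hat G$ be nonsingular, and let $\hat S=\hat A^T\hat G^{-1}\hat A+\hat M$ and $\hat C=\hat A^T\hat G^{-1}\hat A+\hat N$ be positive definite. Apply Algorithm PCG to (1.1) with preconditioner (2.5), starting with $r=0$. Then $\bar d^*$ is reached without breakdown in at most $\hat m_I+m_E$ iterations, and the iterates $\hat d$ satisfy the estimate of Proposition 1 with $H=\hat S$ and $B=\hat C$.*

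**Proof.** Both $K$ and $C$ are nonsingular, since their Schur complements are $-\hat S$ and $-\hat C$. Change the signs of $K$, $C$ and $\bar b$, which leaves the iterates $\bar d$ unchanged. Take

$$L\bar v=\hat v,\qquad\mathcal V=\{\bar v:\hat Gv+\hat A\hat v=0\},\qquad\mathcal R=\{\bar w:w=0\}.$$

Then (2.1) holds, and substituting $v=-\hat G^{-1}\hat A\hat v$ gives (2.2) with $\hat S$, $\hat C$ in place of $G_Z$, $D_Z$. As in the proof of Theorem 3, $L$ turns the run into a run for $\hat Sx=\hat S\hat d^*$ with preconditioner $\hat C$. Since $L$ is injective on $\mathcal V$, the equality $\hat d=\hat d^*$ implies $\bar d=\bar d^*$. Proposition 1 completes the proof. □

Theorem 7 of [15] corresponds to $\hat N=\hat M+\Delta-\hat A^T\hat G^{-1}\hat A$ and to $\hat N=\hat M+\Delta$, where $\Delta$ is diagonal. For the second choice, the proof in [15] uses the positive definiteness of $\hat C$ without listing it as a hypothesis. We have assumed it explicitly.

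## 3 Conclusions

The complete proof of the main theorem consists of (2.1), Lemma 1 and the proof of Theorem 3. Its only outside ingredient is the textbook Proposition 1, which concerns definite matrices alone. Table 1 lists what the closest arguments need in order to reach the definite case.

| Proof | Case | Means of reduction |
|---|---|---|
| Lukšan and Vlček [15] | general | block formula for $C^{-1}$, two oblique decompositions, induction on four relations |
| di Serafino and Orban [2], building on [4], [9] | general | factorization of the (2,2) block, enlarged system, equivalences between reduced, projected, constraint-preconditioned and standard processes |
| Foschi [7] | $\hat m_I=0$ | block formula for $C^{-1}$, oblique projector, range and null space components |
| Chiu and Zhang [1] | $m_E=0$ | induction expressing the full iterates through the reduced ones |
| This note | general | one invariant, $\bar r\in\mathcal R$, and the three identities (2.2) |

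Table 1: Comparison of proofs

The framework of [2] has a wider purpose, since it also covers other Krylov methods and nonsymmetric leading blocks. For $m_E=0$, the map $L$ is injective on $\mathcal V$, and our argument is essentially the substitution of [1] read in the opposite direction. The gain appears when equality constraints are present. The reduced iterate then no longer determines the multiplier $d_E$, but $L$ discards that multiplier, and it is recovered once, at the end.
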